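# Ordered splits: tree selection without the winner's curse

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes the rule by which the Ordered mode of CatBoost chooses a tree: the cosine similarity between the gradients and their running leaf averages. When $p$ candidate trees are compared on pure noise, the standard rule selects one whose apparent gain can be as large as $2\ln p$. We prove that, under the ordered cosine, the expected gain of the winner stays *bounded*. This holds for polynomially many candidates with arbitrary dependence, although the same examples select the tree and fill its leaves. The rule still finds signals of size $\sqrt{\ln n/n}$ in $n$ examples. Ordering alone does not have this effect: if squared error replaces the cosine, the overfitting returns in full. For independent binary features, we find the exact limit of the gain and the exact detection threshold, and we show that the excess risks of Ordered and Plain boosting differ by an unbounded factor.

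## 1 Introduction

Gradient boosting uses every label twice in each round, once to choose the structure of a tree and once to compute its leaf values. Prokhorenkova et al. [10] proposed the *ordering principle* to limit the damage from reusing labels, and found that the resulting Ordered mode of CatBoost often improves on the standard Plain mode. Their theorem exhibits a bias of order $1/n$ for two stumps with prescribed splits. However, their practical algorithm computes the final leaf values in the standard way in both modes, so with prescribed splits the two modes return the same model. Any advantage of Ordered mode must come from its choice of trees.

This raises a question that seems not to have been studied: *does a tree chosen by the ordered score overfit less?* There is reason for doubt. Ordering keeps a label out of its own prediction, but the maximum of many scores is still inflated by luck. The winner depends on all the labels and is then fitted to those same labels.

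We show that the answer is nevertheless positive. In Section 3, we define the *selection shift* of a score. In Section 4, we prove that the ordered cosine reduces it from order $\ln p$ to order $1+\ln p/\ln(n/m)$, where $m$ is the number of initial examples omitted from the score. In Section 5, we obtain exact constants and compare the two modes over several rounds of boosting.

## 2 Background

Let $(\mathbf x_i,g_i)$, $i=1,\dots,n$, be i.i.d. examples, where $g_i$ is the negative gradient. A random permutation does not change their law, so we take them in their natural order. We choose from a family of $p$ *candidates*, fixed in advance. Each candidate $c$ partitions the feature space into $\ell$ leaves $R$, with probabilities $\pi_R$. The candidates may be, for example, the possible root splits, the extensions of a prescribed partial tree, or whole trees of a given depth. Ties are broken by the smallest index.

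The fitted tree $h_c$ assigns to each leaf the average gradient over all $n$ examples. Its *gain* and its true *strength* are
$$H(c)=\sum_{i=1}^n g_ih_c(\mathbf x_i),\qquad \rho(c)=\Big(\sum_{R\in c}\pi_R\,\mathbb E(g\mid R)^2\Big)^{1/2}.$$

Let $\Delta_i(c)$ be the average of $g_j$ over the examples $j<i$ in the leaf of $\mathbf x_i$. Empty averages are zero. Ordered mode [10, Section 5] omits an initial segment of the permutation, whose length we denote by $m$, and seeks the greatest cosine similarity between $\Delta$ and $g$. Equivalently, it selects
$$\hat c=\arg\max_c S(c),\qquad S(c)=\frac{\sum_{i>m}\Delta_i(c)g_i}{\sqrt{\sum_{i>m}\Delta_i(c)^2}}.\tag{1}$$
Here and below, a ratio is read as zero if the radicand is not positive.

**Assumptions.** Put $L=\ln(n/m)$. We let $n\to\infty$, and the distribution and the family may depend on $n$. For constants $\ell,\eta,g_{\max},\gamma$, we assume throughout that
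$$|g|\le g_{\max},\quad \mathbb Eg^2=1,\quad \pi_R\ge\eta>0,\quad L\to\infty,\quad \frac{\ln m}{\ln\ln n}\to\infty,\quad \limsup\frac{\ln p}{L}\le\gamma .$$
For example, $m=\lfloor\sqrt n\rfloor$ allows any polynomial $p$. No assumption is made on the dependence between features. We call the family *uninformative* if $\mathbb E(g\mid R)=0$ and $\mathbb E(g^2\mid R)=1$ for every leaf of every candidate.

## 3 Selection shift

For an uninformative family, $g\,h_c(\mathbf x)$ has mean zero on a test example, while its training average is $H(c)/n$. We call the expected gain of the selected candidate the *selection shift*. For a candidate chosen in advance it tends to $\ell$. Any excess is the winner's curse.

### 3.1 Related work on selection shift

Lunde, Kleppe and Skaug [7] approximate the optimism of greedy splitting on uninformative features and use it as a stopping criterion. Honest trees [1] and UnbiasedGBM [14] separate the examples used for different decisions, and Painsky and Rosset [8] choose the splitting variable by cross-validation. Russo and Zou [12] bound selection bias by mutual information. Bounding that information by the entropy of the choice gives only $O(\ln p)$ here. Smaller bias can be obtained by injecting calibrated noise [6, 12], whereas (1) has no noise level to calibrate.

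Scoring a model by its sequential squared errors is Rissanen's predictive least squares [11]. Wei [13] related it to penalized training error, and our identity (4) is the special case of that relation for leaf averages. We know of no earlier result on the selection shift of (1).

### 3.2 Split scores

We ask for two properties, with leaf values fitted on the whole sample.

- **S1.** The selection shift is bounded for uninformative families.
- **S2.** For every family, the selected candidate has strength at least $\max_c\rho(c)-O(\sqrt{\ln n/n})$ with probability tending to one.

**Greedy score.** Plain mode maximizes the cosine between $g$ and $h_c$, which amounts to maximizing $H(c)$. It satisfies S2 by Hoeffding's inequality. Its shift is $\mathbb E\max_cH(c)$, which is $(2+o(1))\ln p$ for independent features, so it violates S1.

**Random score.** Choosing a candidate at random satisfies S1 and violates S2.

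**Ordered squared error.** The most direct use of ordering is to select the minimizer $\hat c_{\rm sq}$ of $\sum_{i>m}(g_i-\Delta_i(c))^2$. We will see that it violates S1.

**Ordered cosine.** The score (1) uses the same predictions $\Delta_i$ and satisfies both properties.

## 4 Analysis of the ordered cosine

**Theorem 1.**

1. *For an uninformative family,*
$$\limsup\mathbb EH(\hat c)\le\big(\sqrt\ell+4\sqrt\gamma\big)^2 .$$
*If $\gamma=0$, then $\mathbb EH(\hat c)\to\ell$.*
2. *For an uninformative family, $\mathbb EH(\hat c_{\rm sq})\ge\mathbb E\max_cH(c)-\ell-o(1)$.*
3. *For any family, $\rho(\hat c)\ge\max_c\rho(c)-C\sqrt{\ln n/n}$ with probability tending to one, where $C$ depends only on $\ell,\eta,g_{\max},\gamma$.*

In particular, the best of $(n/m)^{o(1)}$ candidates has asymptotically the same shift as a tree chosen without looking at the data. The winner is still lucky, but its luck is spread over all $L$ logarithmic scales of the permutation, while the leaf values are determined mostly by the last few. We outline the argument here and give the full proof in Appendix A.

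*Sketch of the proof.* In logarithmic time, the normalized leaf sums of a candidate are close to an Ornstein–Uhlenbeck process $Z$ on $[0,L]$. Put $V=\int|Z|^2$, $K=|Z_L|^2$ and $J=|Z_0|^2$. Then
$$H\approx K,\qquad 2S\approx\frac{V+K-J-\ell L}{\sqrt V}.$$
In the squared error, $V$ cancels and only $K-J$ remains. The cosine instead behaves like the quadratic form $V+a(K-J)$ for some $a<2$. For $a\le2$, every unit eigenfunction of this form is $O(L^{-1/2})$ at the endpoint $L$. Selection by the form does not depend on the signs of the eigencoordinates. Hence the expected $K$ of the winner is the mean of a chi-square sum with weights $O(1/L)$, which a choice among $p$ candidates can raise only to $O(1+\ln p/L)$. $\square$

## 5 Independent binary features

Let $x^1,\dots,x^p$ be independent uniform signs, and let $y\in\{-1,1\}$ satisfy $\mathbb E(y\mid\mathbf x)=\theta x^1$. The candidates are the $p$ stumps, and $g=y$. Assume that $\ln p/L\to\gamma>0$, and let
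$$v=\big(\sqrt{2\gamma}+\sqrt{1+2\gamma}\big)^2$$
be the larger root of $(v-1)^2=8\gamma v$.

**Exact constants.** In this model both the shift and the cost in sensitivity can be computed (Appendix B).

**Theorem 2.**

1. *If $\theta=0$, then $\mathbb E\max_cH(c)=(2+o(1))\ln p$, while*
$$\mathbb EH(\hat c)\to1+\frac{2v^2(v+3)}{(v+1)(3v+1)} .$$
2. *Let $n\theta^2/L\to\tau<\infty$, and let $\tau_0>0$ solve $\dfrac{\tau_0^2}{\tau_0+2}=\dfrac{2\gamma v}{v+1}$. Then $\mathrm P(\hat c=1)$ tends to one if $\tau>\tau_0$ and to zero if $\tau<\tau_0$. The corresponding threshold for the greedy score is $2\gamma$, and $2\gamma<\tau_0<2\gamma+2$.*

For large $\gamma$ the limit in part 1 is asymptotic to $16\gamma/3$, so the coefficient of $\gamma$ in Theorem 1 is within a factor of three of the best possible. By part 2, bounding the shift costs less than $2L$ in the required value of $n\theta^2$.

**Ordered and Plain modes.** The effect persists in later rounds, where the gradients depend on earlier choices (Appendix C). Run Algorithm 2 of [10] with stumps, loss $(y-F)^2/2$, zero initial model, a fixed number of permutations and no bootstrap weights. Let $F$ be the final model.

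**Theorem 3.** *Let $\theta=0$, and fix the number of rounds $T$ and the step size $\alpha\in(0,1]$. The excess mean squared error on a test example satisfies*
$$\mathbb EF_{\rm Plain}(\mathbf x)^2=(2+o(1))\frac{\alpha^2T\ln p}{n},\qquad \mathbb EF_{\rm Ordered}(\mathbf x)^2=O\Big(\frac1n\Big).$$

## 6 Conclusion

We have identified a mechanism by which Ordered mode reduces overfitting: its score keeps the winner's curse bounded on uninformative candidates and remains sensitive to signal. The cosine normalization is essential to this. The results are asymptotic and the improvement is logarithmic, so they do not determine its size on a particular dataset. We have not bounded the shift in the presence of signal, at the lower levels of a greedily grown tree, or for a growing number of rounds.

# Appendices

## A Proof of Theorem 1

### A.1 Reduction to quadratic forms

Write $X=\tilde O(r)$ if $\|X\|_q\le C(q+\ln n)^Cr$ for all $q\ge2$, uniformly in all indices. Such bounds multiply, by Hölder's inequality. They survive a maximum over $n^{O(1)}$ indices, as is seen by using the exponent $q+\ln n$. By Burkholder's inequality, a sum of martingale differences of sizes $\tilde O(r_i)$ is $\tilde O((\sum r_i^2)^{1/2})$. We call $\tilde O(m^{-1/2})$ *negligible*. By the assumption on $m$, each fixed moment of a negligible quantity is $O(L^{-k})$ for every $k$.

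An *array* is an i.i.d. sequence $\xi_j=(\xi_j(c))_c$ in which each $\xi_j(c)\in\mathbb R^\ell$ is centered, is bounded by a constant and has identity covariance. Put $U_i(c)=i^{-1/2}\sum_{j\le i}\xi_j(c)$. Suppressing $c$, define
$$V=\sum_{i=m}^{n-1}\frac{|U_i|^2}{i},\qquad K=|U_n|^2,\qquad J=|U_m|^2,\qquad D=K-J .$$
Hoeffding's inequality gives
$$\|\max_cK(c)\|_4=O(L).\tag{2}$$

**Proposition 1.** *For an uninformative family, take $\xi_j(c)=(g_j\mathbf 1_{\{\mathbf x_j\in R\}}/\sqrt{\pi_R})_{R\in c}$. Then, up to negligible terms,*
$$H=K,\qquad\sum_{i>m}\Delta_i^2=V,\qquad2\sum_{i>m}\Delta_ig_i=V+D-\ell L.\tag{3}$$
*With the same definitions, (3) also holds if $\mathbb E(g\mid R)=0$ is relaxed to $\mathbb E(g\mid R)=O(\sqrt{L/n})$.*

*Proof.* Let $G_{i,R}$ and $N_{i,R}$ be the gradient sum and the count in $R$ among the first $i$ examples. In both cases $G_{i,R}=\tilde O(i^{1/2})$. Both $1/\max(N_{i,R},1)$ and $1/(N_{i,R}+1)$ equal $1/(i\pi_R)+\tilde O(i^{-3/2})$. To see this, expand on the event $N_{i,R}\ge i\pi_R/2$, whose complement has probability at most $e^{-i\eta/8}$. Hence
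$$H_i:=\sum_R\frac{G_{i,R}^2}{\max(N_{i,R},1)}=|U_i|^2+\tilde O(i^{-1/2}),$$
which proves the first equality.

Let $R$ be the leaf of $\mathbf x_{i+1}$. Then $\Delta_{i+1}^2=G_{i,R}^2/(i\pi_R)^2+\tilde O(i^{-3/2})$. The main term is $\tilde O(1/i)$, and its mean given the first $i$ examples is $|U_i|^2/i$. Summing the martingale differences proves the second equality.

Finally, direct expansion gives
$$H_{i+1}-H_i=2\Delta_{i+1}g_{i+1}-\Delta_{i+1}^2+\frac{(g_{i+1}-\Delta_{i+1})^2}{N_{i,R}+1}.\tag{4}$$
The last term is $g_{i+1}^2/(i\pi_R)+\tilde O(i^{-3/2})$, and its main part has conditional mean $\ell/i$. Its sum over $m\le i<n$ is therefore $\ell L$ up to a negligible term. Summing (4) proves the third equality. $\square$

### A.2 Proof of parts 1 and 2

Given an array, let $Z_s(c)$, $0\le s\le L$, be the centered Gaussian process with
$$\operatorname{Cov}(Z_s(c),Z_{s'}(c'))=e^{-|s-s'|/2}\operatorname{Cov}(\xi_1(c),\xi_1(c')).$$
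A circle marks Gaussian counterparts: $V^\circ=\int_0^L|Z_s|^2ds$, $K^\circ=|Z_L|^2$, $J^\circ=|Z_0|^2$, and so on. Define
$$Q_{a,b}=V+aK+bJ,\qquad\Phi(a,b)=\max_cQ_{a,b}(c),\qquad v_n=L^{-1}\,\mathbb E\max_cV^\circ(c).$$
Let $c_{a,b}$ maximize $Q^\circ_{a,b}$, and put $\bar K(a,b)=\mathbb EK^\circ(c_{a,b})$. The next statement covers all the scores we need.

**Proposition 2.** *Fix $\beta>0$ and $\beta'\ge0$. Let $\hat c$ maximize*
$$\frac{V(c)+D(c)-\beta_nL+e_1(c)}{\sqrt{V(c)+\beta_n'L+e_2(c)}},\tag{5}$$
*where $e_1,e_2$ are negligible and the random variables $\beta_n,\beta'_n$ satisfy $\mathrm P(|\beta_n-\beta|+|\beta'_n-\beta'|>\delta)=O(L^{-2})$ for each $\delta>0$. Then $V(\hat c)/L-v_n\to0$ and $D(\hat c)/L\to0$ in probability. Moreover, for every sufficiently small fixed $\varepsilon>0$,*
$$\bar K(a_n-\varepsilon,-a_n)-o(1)\le\mathbb EK(\hat c)\le\bar K(a_n+\varepsilon,-a_n)+o(1),\qquad a_n=\frac{2(v_n+\beta')}{v_n+2\beta'+\beta}.$$

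*Proof.* We use Lemmas 1 and 2 below. Since $\ell\le v_n=O(1)$, we have $a:=a_n\in[\varepsilon_0,2-\varepsilon_0]$ for a constant $\varepsilon_0>0$. Let $c_0$ maximize $Q_{a,-a}$, and put
$$\Gamma(c)=\Phi(a,-a)-Q_{a,-a}(c)\ge0,\qquad W=\Phi(2,2)-\Phi(a,-a)\ge0.$$
The lemmas give $\mathbb EW=O(1)$. For every $c$,
$$\varepsilon_0|D(c)|\le Q_{2,2}(c)-Q_{a,-a}(c)\le W+\Gamma(c).\tag{6}$$

Fix a small $\delta>0$ and write $u=V/L$, $d=D/L$. With $v_0$ from Lemma 1, let $\lambda_{\max}=1+\sup_n\sqrt{v_n/(4v_0)}$. By the lemmas, the following hold on an event $\mathcal E$ of probability $1-O(L^{-2})$:

- $|e_1(c)|$, $|e_2(c)|$, $|\beta_n-\beta|$ and $|\beta_n'-\beta'|$ are at most $\delta$, and $u(c)\ge v_0$, for all $c$;
- $\Phi(2,2)/L$ and $\Phi(a,-a)/L$ are within $\delta$ of $v_n$;
- $\lambda(1-\lambda)u(c)+\lambda d(c)\le v_n/4+\delta$ for all $c$ and all multiples $\lambda$ of $\delta$ in $[0,\lambda_{\max}]$.

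We work on $\mathcal E$. Constants in $O(\delta)$ depend on neither $n$ nor $\delta$.

*Location of the winner.* Every candidate satisfies $u+2|d|\le v_n+\delta$, so $(u,d)$ lies in a fixed compact set. The third condition, applied at the grid point nearest to $\lambda=\sqrt{v_n/(4u)}$, gives $u+d\le\sqrt{uv_n}+O(\delta)$. Thus (5), divided by $\sqrt L$, is at most $\psi(u)+O(\delta)$, where
$$\psi(u)=\frac{\sqrt{uv_n}-\beta}{\sqrt{u+\beta'}} .$$
On the relevant interval, $\psi'$ is bounded below by a positive constant.

By (6), $(u,d)(c_0)=(v_n,0)+O(\delta)$, so the normalized score of $c_0$ is $\psi(v_n)+O(\delta)$. The score of $\hat c$ is no smaller. Hence $u(\hat c)\ge v_n-O(\delta)$, and therefore $(u,d)(\hat c)=(v_n,0)+O(\delta)$. This proves the first assertion.

*Linearization.* Expression (5) equals
$$\sqrt L\;\Psi\Big(\frac{V+e_2}L,\frac{D+e_1-e_2}L\Big),\qquad\Psi(u,d)=\frac{u+d-\beta_n}{\sqrt{u+\beta_n'}}.$$
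Within $O(\delta)$ of $(v_n,0)$, we have $\partial_u\Psi>0$ and $\partial_d\Psi/\partial_u\Psi=a+O(\delta)$. The mean value theorem gives
$$0\le V(\hat c)-V(c_0)+(a+O(\delta))\big(D(\hat c)-D(c_0)\big)+O(\delta).$$
So $\Gamma(\hat c)\le O(\delta)(1+|D(\hat c)|+|D(c_0)|)$. For small $\delta$, (6) now yields $\Gamma(\hat c)\le O(\delta)(1+W)$. Therefore $\mathbb E\,\Gamma(\hat c)\mathbf 1_{\mathcal E}=O(\delta)$.

*Difference quotients.* For $0<\varepsilon\le\varepsilon_0$, the definition of $\Phi$ gives
$$\Phi(a,-a)-\Phi(a-\varepsilon,-a)-\Gamma(\hat c)\le\varepsilon K(\hat c)\le\Phi(a+\varepsilon,-a)-\Phi(a,-a)+\Gamma(\hat c).\tag{7}$$
Take expectations on $\mathcal E$. Both differences of $\Phi$, and also $\varepsilon K(\hat c)$, lie in $[0,\varepsilon\max_cK]$. By (2) and Hölder's inequality, their expectations on $\mathcal E^c$ are $O(L\cdot L^{-3/2})=o(1)$.

Lemma 2 lets us replace $\mathbb E\Phi$ by $\mathbb E\Phi^\circ$. The Gaussian difference on the left is at least $\varepsilon K^\circ(c_{a-\varepsilon,-a})$, and the one on the right is at most $\varepsilon K^\circ(c_{a+\varepsilon,-a})$. Let $n\to\infty$ and then $\delta\to0$. $\square$

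By (3), $2S(c)$ has the form (5) with $\beta_n=\ell$ and $\beta_n'=0$. Part 1 follows from Proposition 2 and Lemma 1(i).

By (3) again, $\hat c_{\rm sq}$ maximizes $D$ up to negligible terms. Since $K\ge D$, Lemma 2 gives $\mathbb EH(\hat c_{\rm sq})\ge\mathbb E\max D^\circ-o(1)$. Write $Z_0=e^{-L/2}Z_L+\sqrt{1-e^{-L}}\,Z'$, where $Z'$ is an independent copy of $Z_L$. Evaluating $D^\circ$ at the maximizer of $K^\circ$ gives
$$\mathbb E\max D^\circ\ge(1-e^{-L})(\mathbb E\max K^\circ-\ell).$$
As $\mathbb E\max K^\circ=\mathbb E\max H+o(1)=O(L)$, part 2 follows.

### A.3 Gaussian estimates

**Lemma 1.** *Put $\gamma_n=\ln p/L$ and $B_n=(\sqrt\ell+4\sqrt{\gamma_n})^2$. For $a\in[0,2]$, $b\in[-2,2]$, $\lambda\ge0$ and large $n$:*

*(i) $\ell-2\sqrt{8\ell\gamma_n}\le\bar K(a,b)\le B_n$;*

*(ii) $|\mathbb E\Phi^\circ(a,b)-v_nL|\le4B_n$;*

*(iii) $\mathbb E\max_c[\lambda(1-\lambda)V^\circ+\lambda D^\circ]\le v_nL/4+O(1)$;*

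*(iv) $\ell\le v_n=O(1)$, and $\mathbb E\min_cV^\circ\ge2v_0L$ for a constant $v_0>0$.*

*Proof.* We begin with three general facts.

*Diagonalization.* Integration by parts shows that $e^{-|s-s'|/2}$ is the reproducing kernel of the Sobolev space on $[0,L]$ with norm
$$\|f\|^2=\int\big(f'^2+\tfrac14f^2\big)+\tfrac12\big(f(0)^2+f(L)^2\big).$$
On this space, the form $q(f)=w\int f^2+af(L)^2+bf(0)^2$ has trace norm at most $|w|L+|a|+|b|$ and operator norm at most $\max(4|w|,2|a|,2|b|)$. Let $f_k$ be an orthonormal eigenbasis, with eigenvalues $\mu_k$. Then
$$Z_s(c)=\sum_kf_k(s)\zeta_k(c),\qquad(wV^\circ+aK^\circ+bJ^\circ)(c)=\sum_k\mu_k|\zeta_k(c)|^2,\qquad\sum_kf_k(s)^2=1,\tag{8}$$
where the $\zeta_k$ are i.i.d. Gaussian vectors with the covariance of $\xi_1$. In particular, the joint law of the forms over $c$ depends on $q$ only through its eigenvalues.

*Interlacing.* On the subspace $f(0)=f(L)=0$, which has codimension two, the form $\int f^2$ has sine eigenfunctions and eigenvalues $\nu_k=4/(1+(2\pi k/L)^2)$, $k\ge1$. Put $\nu_0=\nu_{-1}=4$, and let $\mu_k^+$ be the $k$-th largest positive eigenvalue of $q$ (zero if there is none). The min–max principle gives
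$$\mu_k^+\le\nu_{k-2}\ \text{ if }w\le1\text{ and }q\le4\|\cdot\|^2;\qquad\mu_k^+\ge\nu_k\ \text{ if }w=1.\tag{9}$$
For $w=1$ there are at most two negative eigenvalues.

*Chi-square sums.* Let $X(c)=\sum_k\omega_k|\zeta_k(c)|^2$, where $0\le\omega_k\le\omega$ and $\sum\omega_k=\Omega$. Then $\ln\mathbb Ee^{tX}\le\ell\Omega t/(1-2t\omega)$ for $0<t<1/(2\omega)$, and $\ln\mathbb Ee^{-tX}\le\ell\Omega(-t+\omega t^2)$ for $t>0$. Summing the exponential moments over $c$ and optimizing in $t$ gives
$$\mathbb E\max X\le\big(\sqrt{\ell\Omega}+\sqrt{2\omega\ln p}\big)^2,\qquad\mathbb E\min X\ge\ell\Omega-2\sqrt{\ell\Omega\omega\ln p}.\tag{10}$$
Taking $t=1/(4\omega)$ also gives $\|\max X\|_2=O(\Omega+\omega(1+\ln p))$.

*Proof of (i).* Take $w=1$. We claim that every unit eigenfunction satisfies
$$f(L)^2\le8/L.\tag{11}$$
The identity
$$4\|f\|^2-q(f)=4\int f'^2+(2-a)f(L)^2+(2-b)f(0)^2,$$
a form of Hardy's inequality, shows that $\mu\le4$. If $\mu=4$, then $f$ is constant and $1\ge Lf(L)^2/4$. Otherwise, integrating by parts in the eigenvalue equation shows that $\mu\ne0$ and, with $\sigma=1/\mu-1/4$,
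$$f''=-\sigma f,\qquad f'(L)=\Big(\frac a\mu-\frac12\Big)f(L),\qquad-f'(0)=\Big(\frac b\mu-\frac12\Big)f(0).$$

If $0<\mu<4$, then $\sigma>0$, both boundary coefficients are at most $2\sigma$, and $f'^2+\sigma f^2$ is constant. Hence
$$\sigma Lf(L)^2\le\int(f'^2+\sigma f^2)=2\sigma\int f^2+[ff']_0^L\le2\sigma\Big(\int f^2+f(L)^2+f(0)^2\Big)\le8\sigma .$$
If $\mu<0$, then $\sigma<0$, so $f^2$ is convex. Its slope at $L$ is nonpositive because $a\ge0$. Thus $f^2$ is nonincreasing, and again $1\ge Lf(L)^2/4$. This proves (11).

Replacing one entire vector $\zeta_k$ by $-\zeta_k$ preserves the joint law and, by (8), does not change $c_{a,b}$. So $\mathbb E[\mathbf 1_{\{c_{a,b}=c\}}\langle\zeta_j(c),\zeta_k(c)\rangle]=0$ for every $c$ and $j\ne k$. Since the series for $Z_L(c)$ converges in mean square,
$$\bar K(a,b)=\mathbb EY(c_{a,b}),\qquad Y(c)=\sum_kf_k(L)^2|\zeta_k(c)|^2.\tag{12}$$
Now apply (10) with $\Omega=1$ and $\omega=8/L$.

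*Proof of (ii).* For $b\ge0$, time reversal and (i) give $\mathbb EJ^\circ(c_{a,b})\le B_n$. For $b<0$, adding the two optimality inequalities gives $J^\circ(c_{a,b})\le J^\circ(c_{a,0})$, so the same bound holds. The claim follows because $\Phi^\circ(a,b)-\Phi^\circ(0,0)$ lies between the values of $aK^\circ+bJ^\circ$ at $c_{0,0}$ and at $c_{a,b}$.

*Proof of (iii).* The form $q_\lambda(f)=\lambda(1-\lambda)\int f^2+\lambda(f(L)^2-f(0)^2)$ satisfies
$$\|f\|^2-q_\lambda(f)=\int\big(f'-(\lambda-\tfrac12)f\big)^2+f(0)^2\ge0 .$$
So the upper bound in (9) applies to $4q_\lambda$. After dropping the negative eigenvalues, four times the expectation in (iii) is at most
$$\mathbb E\max_c\sum_k\nu_k|\zeta_k(c)|^2+\mathbb E\max_c\sum_k(\nu_{k-2}-\nu_k)|\zeta_k(c)|^2 .$$
The first term is at most $v_nL$ by the lower bound in (9). The weights in the second sum to $8$ and are at most $16\pi/L$, so it is $O(1)$ by (10).

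*Proof of (iv).* We have $\mathbb EV^\circ(c)=\ell L$, and (10) applies to $V^\circ$ with $\Omega=L$, $\omega=4$. This bounds $v_n$. Next, let $N=\lceil16(\gamma+1)L\rceil$. By (9), $V^\circ$ dominates a chi-square sum with $N$ weights equal to $\nu_N$. So (10) gives $\mathbb E\min V^\circ\ge\nu_N\ell N/2$, and $\nu_N$ is bounded away from zero. $\square$

**Lemma 2.** *Let $Q=wV+aK+bJ$ have bounded deterministic coefficients. Then $\mathbb E\max Q=\mathbb E\max Q^\circ+o(1)$, and for each $\delta>0$,*
$$\mathrm P\big(|\max Q-\mathbb E\max Q^\circ|>\delta L\big)=O(L^{-2}).$$
*The same probability bound holds for $\max Q^\circ$.*

*Proof.* The Gaussian Poincaré inequality for fourth moments [9] states that $\|M-\mathbb EM\|_4\le C\||\nabla M|\|_4$ for a locally Lipschitz function $M$ of independent standard Gaussians. Apply it to $M=\max Q^\circ$, truncating (8) and passing to the limit. Each $\zeta_k(c)$ is the image of a standard Gaussian vector under a matrix with orthonormal rows, so
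$$|\nabla M|^2\le4\max_c\sum_k\mu_k^2|\zeta_k(c)|^2.$$
These weights are $O(1)$ and sum to $O(L)$. The bound after (10) gives $\|M-\mathbb EM\|_4=O(\sqrt L)$, and Markov's inequality proves the Gaussian assertion.

We transfer it by Lindeberg's method for a smoothed maximum, as in [4, 5]. Let $M_\kappa=\kappa^{-1}\ln\sum_ce^{\kappa Q(c)}$ with $\kappa=m^{1/6}$. It differs from $\max Q$ by at most $\kappa^{-1}\ln p$. Let $\varphi$ have bounded first three derivatives.

Replace the $\xi_j$, one at a time, by Gaussian vectors with the same covariance. At step $j$, multiply the $j$-th vector by $t\in[0,1]$. Then $Q(c)$ is quadratic in $t$. With $j_*=\max(j,m)$, the definitions and the bound $U_i=\tilde O(1)$ give
$$\partial_tQ(c)=\tilde O(j_*^{-1/2}),\qquad\partial_t^2Q(c)=\tilde O(j_*^{-1}),\qquad\text{hence}\quad\partial_t^3\varphi(M_\kappa)=\tilde O(\kappa^2j_*^{-3/2}).$$
The Taylor terms of order at most two at $t=0$ have equal expectations for the two choices of the vector. Since $\sum_jj_*^{-3/2}=O(m^{-1/2})$, the total change in $\mathbb E\varphi(\max Q)$ is $O(m^{-1/6}\ln^Cn)$.

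Realize the Gaussian vectors as increments of a Brownian motion $\mathbf B$, and take $Z_s=\mathbf B(me^s)/\sqrt{me^s}$. Then $K=K^\circ$ and $J=J^\circ$. Also, $V^\circ=\int_m^n|\mathbf B(t)|^2t^{-2}dt$ differs from $V$ by $\sum_{i\ge m}\tilde O(i^{-3/2})$, which is negligible. We conclude that
$$\mathbb E\varphi(\max Q)-\mathbb E\varphi(\max Q^\circ)=O(L^{-2}).$$
For the first assertion, take $\varphi(x)=x$. For the second, take a smooth function with values in $[0,1]$ that vanishes within $\delta L/2$ of $\mathbb E\max Q^\circ$ and equals one beyond $\delta L$. $\square$

### A.4 Proof of part 3

Fix $c$, and let $\bar g_i$ be the population mean of $g$ in the leaf of $\mathbf x_i$. In this section, vectors are restricted to $i>m$ and norms are Euclidean. We establish four estimates. Each holds simultaneously for all $p=n^{O(1)}$ candidates with probability tending to one.

*(a) $\|\Delta-\bar g\|=O(\sqrt{\ln n})$.* Extend the sample indefinitely. The successive centered gradients $X_1,X_2,\dots$ in a leaf are i.i.d. That leaf contributes at most $g_{\max}^2+A^2$ to $\|\Delta-\bar g\|^2$, where
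$$A^2=\sum_{k\le n}\Big(\frac{X_1+\dots+X_k}k\Big)^2.$$
We have $\mathbb EA^2=O(\ln n)$. The function $A$ is convex, and it is $2$-Lipschitz by Hardy's inequality. Convex concentration for bounded independent variables [2, Theorem 6.10] gives $\mathrm P(A>\mathbb EA+t)\le\exp(-t^2/(32g_{\max}^2))$. Take a union bound.

*(b) $\|\Delta\|\ge1/(4n)$.* With probability tending to one, more than $\ell$ indices $i>m$ have $|g_i|\ge1/2$. For each $c$, one of them has a next example $i'$ in its leaf. Then $g_i=(k+1)\Delta_{i'}-k\Delta_i$ for some $k<n$, which gives the bound.

*(c) $|\langle\Delta,g-\bar g\rangle|=O(\sqrt{\ln n})\|\Delta\|$.* Apply Hoeffding's lemma conditionally on the past and the current leaf. It gives
$$\mathbb E\exp\big(\lambda\langle\Delta,g-\bar g\rangle-\tfrac12\lambda^2g_{\max}^2\|\Delta\|^2\big)\le1.$$
By Markov's inequality, the exponent is at most $C\ln n$ for all $c$ and all $\lambda=\pm2^j$ with $|j|\le2\log_2n$. By (b) and $\|\Delta\|\le g_{\max}\sqrt n$, we can choose $|\lambda|$ within a factor of two of $\sqrt{\ln n}/\|\Delta\|$.

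*(d) $\|\bar g\|=\sqrt{n-m}\,\rho(c)+O(\sqrt{\ln n})$.* Indeed, all leaf counts have relative error $O(\sqrt{\ln n/n})$, and $\rho(c)\le1$.

Finally,
$$\|\bar g\|-2\|\Delta-\bar g\|\le\frac{\langle\Delta,\bar g\rangle}{\|\Delta\|}\le\|\bar g\|.$$
Thus $S(c)=\sqrt{n-m}\,\rho(c)+O(\sqrt{\ln n})$ for all $c$. Since $m=o(n)$, part 3 follows. $\square$

## B Proof of Theorem 2

Put $x^0=1$ and $\xi_j(c)=x_j^cy_j$ for $0\le c\le p$. From now on, $V,K,J,D$ refer to these scalar sequences. The two-dimensional vector that Proposition 1 attaches to stump $c$ is an orthogonal transform of $(\xi_j(0),\xi_j(c))$. Hence $H(c)=K(0)+K(c)$ up to a negligible term, and $2S(c)$ has the form (5) with
$$\beta_n=2-\frac{V(0)+D(0)}L,\qquad\beta_n'=\frac{V(0)}L .$$
Lemma 2 for the single sequence $\xi(0)$ verifies the hypothesis of Proposition 2 with $\beta=\beta'=1$.

### B.1 Proof for the case $\theta=0$

Here the $\xi_j(c)$ are independent signs. Moderate deviations for the binomial distribution give $\mathrm P(K(c)>2u\ln p)=p^{-u+o(1)}$ for fixed $u>0$. Consequently, for fixed $T$,
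$$\text{the }T\text{ largest values of }K(c)\text{ are all }(2+o_{\mathrm P}(1))\ln p.\tag{13}$$
Together with (2), this proves the assertion about $\max H$.

For the ordered cosine, Lemma 3 below gives $v_n\to v$, so $a_n\to a=2(v+1)/(v+3)$. At this value,
$$\frac{v+1}{2v}-\frac{a(v^2-1)}{4v^2}=\frac{(v+1)(3v+1)}{2v^2(v+3)} .$$
Combine Proposition 2 with Lemma 3, let $\varepsilon\to0$, and add $\mathbb EK(0)=1$. This proves part 1.

**Lemma 3.** *We have $v_n\to v$. Moreover, along any sequence $(a,b)\in[0,2]\times[-2,0]$,*
$$\bar K(a,b)=\Big(\frac{v+1}{2v}-\frac{a(v^2-1)}{4v^2}\Big)^{-1}+o(1).$$

*Proof.* The processes $Z(c)$ are now independent. We first recall the large deviation calculation for one of them (cf. [3]). Write $Q=Q^\circ_{a,b}(1)$. By (8) and (9), for $0<t<1/8$,
$$\frac{\ln\mathbb Ee^{tQ}}L\to-\frac1{4\pi}\int_0^\infty\ln\Big(1-\frac{8t}{1+x^2}\Big)dx=\frac{1-\sqrt{1-8t}}4=:\Lambda(t).$$
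Under the law $\mathrm P_t$ with density proportional to $e^{tQ}$, the $\zeta_k(1)$ are independent Gaussians with variances $(1-2t\mu_k)^{-1}$. Under this law, $Q/L$ has mean tending to $\Lambda'(t)=(1-8t)^{-1/2}$ and variance $O(1/L)$. Chernoff's bound and this change of measure give
$$L^{-1}\ln\mathrm P(Q\ge uL)\to-\frac{(u-1)^2}{8u},\qquad u>1.$$
By independence, $\Phi^\circ(a,b)/L\to v$ in probability. Taking $a=b=0$ and using Lemma 2, we get $v_n\to v$.

Now take $t=(1-v^{-2})/8$, so that $tv-\Lambda(t)=\gamma$. Under $\mathrm P_t$, the variable $Y=Y(1)$ from (12) has mean
$$\bar Y=\sum_k\frac{f_k(L)^2}{1-2t\mu_k}.$$
By (11), it is a chi-square sum with weights at most $8v^2/L$ and total weight at most $v^2$. For each $\varepsilon>0$, Bernstein's inequality gives $\mathrm P_t(|Y-\bar Y|>\varepsilon)\le2e^{-\kappa L}$ for some constant $\kappa>0$. Undoing the change of measure, we obtain
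$$\mathrm P\big(Q\ge(v-\delta)L,\ |Y-\bar Y|>\varepsilon\big)\le e^{-(\gamma+\kappa-t\delta+o(1))L}.$$
This is $o(1/p)$ for $\delta<\kappa/t$. A union bound shows that $Y(c_{a,b})-\bar Y\to0$ in probability. As $\|\max_cY(c)\|_2=O(1)$, (12) gives $\bar K(a,b)=\bar Y+o(1)$.

It remains to evaluate $\bar Y$. By the Cauchy–Schwarz inequality, $1/\bar Y$ is the minimum of $\|f\|^2-2tq(f)$ subject to $f(L)=1$. Completing the square, this expression equals
$$\int\Big(f'-\frac f{2v}\Big)^2+\Big(\frac{v+1}{2v}-2ta\Big)f(L)^2+\Big(\frac{v-1}{2v}-2tb\Big)f(0)^2 .$$
The first and last terms are nonnegative. For $f(s)=e^{(s-L)/(2v)}$, the first vanishes and the last tends to zero. So $1/\bar Y=\frac{v+1}{2v}-2ta+o(1)$, and the main term is at least $1/(2v)$. $\square$

### B.2 Proof for the case $n\theta^2/L\to\tau$

The law of $(y,x^2,\dots,x^p)$ does not depend on $\theta$. So Proposition 2 and Lemma 3 give, in probability,
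$$\frac{\max_{c\ge2}S(c)}{\sqrt L}\to\frac{v-1}{2\sqrt{v+1}}=\sqrt{\frac{2\gamma v}{v+1}} .$$

For $c=1$ we use the relaxed form of Proposition 1. Write $U_i(1)=\theta\sqrt i+\bar U_i$, where $\bar U_i$ is centered with variance $1-\theta^2$. Then $K(1)/L\to\tau$ and $J(1)/L\to0$ in probability, and
$$V(1)=(n-m)\theta^2+2\theta\sum_{i=m}^{n-1}\frac{\bar U_i}{\sqrt i}+\sum_{i=m}^{n-1}\frac{\bar U_i^2}i .$$
The middle term has expected absolute value $O(\sqrt L)$. The last is $(1+o_{\mathrm P}(1))L$ by Lemma 2. Hence $S(1)/\sqrt L\to\tau/\sqrt{\tau+2}$. This limit is increasing in $\tau$, so comparing the two limits gives the threshold $\tau_0$.

The greedy threshold follows from $K(1)/L\to\tau$ and (13). Finally, $v>\gamma$ implies $\tau_0>2\gamma$, and $\tau^2/(\tau+2)>\tau-2$ implies $\tau_0<2\gamma+2$. $\square$

## C Proof of Theorem 3

Condition on the permutations and on which one is used in each round. Within a round, list the examples in the order in use. This does not affect $K(c)$.

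In Algorithm 2 of [10], the supporting model $M_j$ is ordinary boosting on the first $j$ examples, with the tree structures chosen so far. Let $P_{j,c}$ average over these examples in the leaves of stump $c$. Choosing $c$ adds $\alpha P_{j,c}(y-M_j)$ to $M_j$. The ordered score is (1) with
$$g_{j+1}=y_{j+1}-M_j(\mathbf x_{j+1}),\qquad\Delta_{j+1}=[P_{j,c}(y-M_j)](\mathbf x_{j+1}).$$
In both modes $F=M_n$.

**Supporting models.** Fix a deterministic history of $t\le T$ choices. There are $n^{O(1)}$ histories, so the $\tilde O$ estimates below hold for all of them simultaneously, including the actual one. Put $z_j(c)=U_j(c)/\sqrt j$ and $r=r_0=(1-\alpha)^t$. If stump $c$ was used $k$ times, put $r_c=(1-\alpha)^k$. Uniformly in $\mathbf x$,
$$P_{j,c}\,y=z_j(0)+z_j(c)x^c+\tilde O(1/j),\qquad P_{j,c}\,x^{c'}=x^{c'}\mathbf 1_{\{c'\in\{0,c\}\}}+\tilde O(j^{-1/2}).$$
Averaging does not increase the supremum norm, so induction on $t$ gives
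$$M_j=\sum_{c=0}^p(1-r_c)z_j(c)x^c+\tilde O(1/j),\qquad P_{j,c}(y-M_j)=rz_j(0)+r_cz_j(c)x^c+\tilde O(1/j).\tag{14}$$
The sum has at most $T+1$ nonzero terms. Since the $x^c$ are orthonormal, up to a negligible term,
$$n\,\mathbb E_{\mathbf x}F(\mathbf x)^2=\sum_{c=0}^p(1-r_c)^2K(c).\tag{15}$$

**Plain mode.** By (14), each round maximizes $r_c^2K(c)$ up to negligible terms. A used stump has $r_c\le1-\alpha$. So, by (13), with probability tending to one the algorithm picks $T$ distinct stumps, each with $K(c)=(2+o(1))\ln p$. Equations (15) and (2) give the stated risk.

**Ordered mode.** Substitute (14) into the score. The remainders are functions determined by the first $j$ examples. Their values at $\mathbf x_{j+1}$, multiplied by $y_{j+1}$, are therefore martingale differences of size $\tilde O(1/j)$. The same is true of the cross terms $z_j(c)z_j(c')x_{j+1}^cx_{j+1}^{c'}$ with $c\ne c'$. All other terms that contain a remainder are $\tilde O(j^{-3/2})$. Each of these groups has a negligible sum.

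Proposition 1, applied with one leaf and gradient $\xi(c)$, gives $2\sum_{j=m}^{n-1}z_j(c)\xi_{j+1}(c)=V(c)+D(c)-L$ up to a negligible term. Thus, for an unused stump $c$, up to negligible terms,
$$2\sum_{i>m}\Delta_ig_i=V(c)+D(c)-L+r\big(V(0)+D(0)-L\big)-2r(1-r)V(0),$$
$$\sum_{i>m}\Delta_i^2=V(c)+r^2V(0).$$
Twice the score therefore has the form (5), with $\beta=1+2r(1-r)$ and $\beta'=r^2$. Extend this expression to used stumps by setting $e_1=e_2=0$ for them.

The set of unused stumps depends on the data, so we compare with an independent set. Let $\mathcal S$ contain each stump independently with probability $1/T$, and let $\hat c(\mathcal S)$ maximize the extended expression over $\mathcal S$. Count $K(\hat c(\mathcal S))$ as zero if $\mathcal S$ is empty. Proposition 2 and Lemma 1(i) hold along every sequence of families, so uniformly in $\mathcal S$,
$$\mathbb E\big(K(\hat c(\mathcal S))\mid\mathcal S\big)\le(1+4\sqrt\gamma)^2+o(1).$$

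Suppose that the stump $c_*$ chosen in this round is new. Given the data, $\mathcal S$ contains $c_*$ and none of the earlier choices with probability at least $T^{-1}(1-1/T)^{T-1}\ge1/(eT)$. In that case $\hat c(\mathcal S)=c_*$. Hence
$$\mathbb E\big[K(c_*)\mathbf 1_{\{c_*\text{ is new}\}}\big]\le eT(1+4\sqrt\gamma)^2+o(1).$$
Every stump that contributes to (15) was new in some round. Summing over rounds and adding $\mathbb EK(0)=1$, we obtain
$$\limsup n\,\mathbb EF_{\rm Ordered}(\mathbf x)^2\le1+eT^2(1+4\sqrt\gamma)^2.\qquad\square$$
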